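# Minimax Optimality of Gaussian Radial Basis Function Regularization for General Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regularization with the periodic Gaussian radial basis function for linear inverse problems in white noise. Valencia and Yuan showed that it is rate optimal in four one-dimensional settings, where the operator is diagonal in the Fourier basis and has polynomially or exponentially decaying singular values. We prove a nonasymptotic version for an arbitrary bounded operator in any dimension. Over every Fourier ellipsoid whose weights grow at a bounded exponential rate, the risk is at most $C\kappa^2$ times the minimax risk. Here $\kappa$ measures the stability of the method on exact data, and the factor $\kappa^2$ cannot be improved. For an injective operator, the method with our tuning is therefore rate optimal over all these ellipsoids if and only if it converges on exact data. This covers every convolution operator and every positive decreasing function of a Schrödinger operator with bounded potential. We also give a data-driven tuning parameter that pays the smallest possible price for adaptation, and we characterize the kernels that share this optimality. Spline-type kernels do not.

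**Keywords:** Adaptation, Gaussian kernel, inverse problem, minimax risk, radial basis function, stability.

## 1 Introduction

One attraction of radial basis function regularization is that a single kernel can be used for many problems, with only a scalar left to tune (see, e.g., Wahba (1990); Lin and Brown (2004)). It is natural to ask how much accuracy this convenience costs.

Let $\mathcal L_2$ be the space of real square integrable periodic functions on $[-\pi,\pi]^d$, and suppose that $f_0\in\mathcal L_2$ is to be recovered from

$$Y=Af_0+\epsilon\xi. \tag{1}$$

Here $A$ is a known bounded linear operator from $\mathcal L_2$ into a separable Hilbert space, $\xi$ is Gaussian white noise on that space, and $\epsilon>0$ is known. If $J$ is the squared norm of the reproducing kernel Hilbert space of a periodized radial basis function, the regularization estimator is

$$\hat f_\lambda=\arg\min_f\left\{\|Af\|^2-2\langle Y,Af\rangle+\lambda J(f)\right\}. \tag{2}$$

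For direct observations, Lin and Brown (2004) established minimax and adaptive properties of the Gaussian kernel. Valencia and Yuan (2013, Theorem 1) showed that this kernel remains rate optimal for mildly and severely ill-posed problems over Sobolev and analytic classes. They take $d=1$, assume that $A^*A$ and $J$ are diagonal in the same basis, prescribe the decay of the singular values, and let $\lambda$ depend on the class. Related diagonal results include those of Knapik, van der Vaart and van Zanten (2013) for the heat equation and Ding and Mathé (2018) for spectral cut-off.

The usual substitute for a common basis is a link condition

$$\|Af\|^2\asymp\sum_k b(|k|)^2\theta_k^2, \tag{3}$$

where the $\theta_k$ are the Fourier coefficients of $f$ and $b$ is decreasing (see, e.g., Natterer (1984); Mair and Ruymgaart (1996); Gugushvili, van der Vaart and Yan (2020)). The closest result of this kind is due to Mathé (2019), who bounds the risk of (2) under a general link together with operator concavity assumptions. Condition (3) excludes blurs with oscillating Fourier coefficients, and it can be destroyed by a rough coefficient in a differential equation. Without restrictions on $A$, Juditsky and Nemirovski (2018) construct a nearly minimax linear estimator in finite dimensions. That estimator is a matrix optimized for the given operator and class, so their result does not address a fixed kernel.

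In this paper we compare (2) with the minimax risk directly, without first calculating a rate. For the Gaussian kernel, the only property of $A$ that enters the comparison is the stability of the method when there is no noise. No common basis, link condition or decay assumption is needed.

Section 2 sets up the estimator and the parameter spaces, and Section 3 states the main results. In Section 4 we verify stability for two large families of operators and derive explicit rates. Section 5 contains the proofs.

## 2 Radial Basis Function Regularization with a General Operator

### 2.1 Kernels and the estimator

Let $\{e_k:k\in\mathbb Z^d\}$ be the real orthonormal trigonometric basis, in which each pair $\pm k\neq0$ labels the sine and the cosine of that frequency. Write $\theta_k=\langle f,e_k\rangle$, and let $|k|$ be the Euclidean norm. A periodized radial basis function has

$$J(f)=\sum_k\gamma_k\theta_k^2,\qquad \gamma_k=\gamma(|k|),$$

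where $1/\gamma$ is proportional to its Fourier transform. We always assume that $\gamma$ is continuous and strictly increasing, that $\gamma(0)=1$, and that $\sum_k\gamma_k^{-1}<\infty$. The Gaussian kernel $\exp(-|x|^2/4\varrho)$, with $\varrho>0$ fixed, corresponds to $\gamma(r)=e^{\varrho r^2}$.

Define $\Gamma e_k=\gamma_ke_k$ and $\Omega=\Gamma^{-1/2}A^*A\Gamma^{-1/2}$. Then $\hat f_\lambda=T_\lambda A^*Y$, where

$$T_\lambda=(A^*A+\lambda\Gamma)^{-1}=\Gamma^{-1/2}(\Omega+\lambda I)^{-1}\Gamma^{-1/2}. \tag{4}$$

This operator is positive, injective and of trace class, and

$$T_\lambda A^*AT_\lambda\le T_\lambda\le\lambda^{-1}\Gamma^{-1}. \tag{5}$$

### 2.2 Parameter spaces

We call a function $a$ on $[0,\infty)$ *admissible* if it is continuous, nondecreasing and unbounded, $a(0)=1$, and for some $M$,

$$a(r+1)\le Ma(r),\qquad r\ge0. \tag{6}$$

With $a_k=a(|k|)$, put

$$\|f\|_a^2=\sum_ka_k^2\theta_k^2,\qquad \Theta(Q)=\{f:\|f\|_a^2\le Q\}.$$

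Sobolev classes have $a(r)=(1+r)^\alpha$, and analytic classes have $a(r)=e^{\alpha r}$, for any $\alpha>0$. The maximal risk of (2) and the minimax risk over all estimators are

$$\mathcal R(\lambda)=\sup_{f\in\Theta(Q)}\mathbb E_f\|\hat f_\lambda-f\|^2,\qquad \mathcal R^*=\mathcal R^*(Q)=\inf_{\tilde f}\sup_{f\in\Theta(Q)}\mathbb E_f\|\tilde f-f\|^2.$$

### 2.3 Stability and the tuning parameter

On exact data $Y=Af$, the error is $f-\hat f_\lambda=R_\lambda f$, where $R_\lambda=I-T_\lambda A^*A$. Let

$$\kappa=\sup_{\lambda>0}\|R_\lambda\|\in[1,\infty],$$

and call $A$ *stable* for the kernel if $\kappa<\infty$. This notion involves neither the noise nor the parameter space, and it places no limit on the degree of ill-posedness.

By (5), there is a unique $N_\lambda\ge0$ with $\gamma(N_\lambda)=1/(\lambda\|T_\lambda\|)$. It plays the role of a cut-off frequency. Define

$$V(\lambda)=\epsilon^2\operatorname{tr}T_\lambda,\qquad U(\lambda)=\epsilon^2\|T_\lambda\|,\qquad B(\lambda)=Q/a(N_\lambda)^2. \tag{7}$$

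By (4), these functions are continuous, $T_\lambda$ decreases in $\lambda$, and $\lambda T_\lambda$ increases. Hence $B$ is nondecreasing with values in $(0,Q]$. Since $(\|A\|^2I+\lambda\Gamma)^{-1}\le T_\lambda\le\lambda^{-1}\Gamma^{-1}$, the function $V$ decreases strictly from $\infty$ to $0$. We denote by $\lambda_*$ the unique solution of $V(\lambda)=B(\lambda)$.

## 3 Main Results

Throughout, the kernel is Gaussian unless stated otherwise. We start with the comparison between its risk and the minimax risk.

**Theorem 1** *Let $a$ be admissible. There is a constant $C$, depending only on $d$, $\varrho$ and $M$, for which the following statements hold.*

*(a) (Arbitrary operators) For every bounded $A$ and all $\epsilon,Q>0$,*

$$C^{-1}V(\lambda_*)\le\mathcal R^*\le\mathcal R(\lambda_*)\le C\kappa^2V(\lambda_*).$$

*In particular, $\mathcal R(\lambda_*)\le C^2\kappa^2\mathcal R^*$.*

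*(b) (Leading constant one) For every stable $A$, all $\epsilon,Q>0$ and all $0<\delta\le1$,*

$$\inf_{\lambda>0}\mathcal R(\lambda)\le(1+\delta)\,\mathcal R^*(C\kappa^2\delta^{-4}Q).$$

*(c) (Sharpness in $\kappa$) For every $K\ge1$ and $Q>0$, there is a bounded operator with $\kappa\le3K$ such that, for all small $\epsilon$,*

$$\inf_{\lambda>0}\mathcal R(\lambda)\ge\frac{K^2}{18M^2}\,\mathcal R^*.$$

Part (a) also identifies the minimax risk for every stable operator: it is of order $\epsilon^2\operatorname{tr}(A^*A+\lambda_*\Gamma)^{-1}$. By part (b), the method attains the exact asymptotic minimax constant whenever $\mathcal R^*(2Q)/\mathcal R^*(Q)\to1$ for all $Q$ as $\epsilon\to0$.

The next result shows that stability is exactly the condition required.

**Theorem 2** *For an injective bounded operator $A$, the following are equivalent.*

*(a) (Stability) $\kappa<\infty$.*

*(b) (Convergence on exact data) $R_\lambda f\to0$ as $\lambda\to0$, for every $f\in\mathcal L_2$.*

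*(c) (Rate optimality) $\mathcal R(\lambda_*)=O(\mathcal R^*)$ as $\epsilon\to0$, for every admissible $a$ and every $Q>0$.*

The equivalence of (a) and (b) is the familiar uniform boundedness argument (see, e.g., Engl, Hanke and Neubauer (1996)). The new point is that this minimal requirement on a regularization method already implies statistical optimality.

The parameter $\lambda_*$ depends on $a$ and $Q$, so we next choose $\lambda$ from the data. Even in diagonal models, adaptation can cost a logarithmic factor (Tsybakov (2000)). As a benchmark that includes such costs, let $\mathcal R^*_\eta$ be the minimax risk over $\Theta(Q)$ among estimators satisfying $\mathbb E_0\|\tilde f\|^2\le\eta$. These estimators may depend on $a$ and $Q$, but they must also be accurate when $f_0=0$. The choice $\eta=\epsilon^2$ asks for the parametric rate at that point.

Our rule uses the comparison method of Lepski (1990), in the form given by Goldenshluger and Lepski (2011). Put $\eta_0=\eta/1000$ and

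$$W(\lambda)=V(\lambda)+U(\lambda)\log_+\{V(\lambda)/\eta_0\}.$$

This function decreases continuously and strictly from $\infty$ to $0$. For $j=0,1,\ldots$, define $\lambda_j$ by $W(\lambda_j)=4^j\eta_0$, and set

$$t_j=3\sqrt{W(\lambda_j)},\qquad \Lambda_j=\sup_{l\ge j}\left(\|\hat f_{\lambda_l}-\hat f_{\lambda_j}\|-2t_l\right)_+.$$

Let $\hat\lambda=\lambda_{\hat\jmath}$, where $\hat\jmath$ is the smallest minimizer of $\Lambda_j+2t_j$. The rule uses neither $a$, $Q$ nor $\kappa$.

**Theorem 3** *Let $A$ be stable and $\epsilon,\eta>0$. Then $\mathbb E_0\|\hat f_{\hat\lambda}\|^2\le\eta$. Moreover, for every admissible $a$ and every $Q>0$,*

$$\sup_{f\in\Theta(Q)}\mathbb E_f\|\hat f_{\hat\lambda}-f\|^2\le C\kappa^2(\mathcal R^*_\eta+\eta),$$

*where $C$ depends only on $d$, $\varrho$ and $M$.*

For fixed $A$, $a$ and $Q$, Theorem 1(a) gives $\epsilon^2=O(\mathcal R^*)$, so the additive term is harmless when $\eta=\epsilon^2$. One estimator thus solves the constrained minimax problem, up to a constant, for all the classes at once.

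Finally, we determine which other kernels behave in the same way.

**Theorem 4** *Let $\gamma$ be any kernel as in Section 2.1. Let $a(r)=(1+r)^\alpha$ with $d\ge1$, or $a(r)=e^{\alpha r}$ with $d\ge2$, and fix $Q>0$. The following are equivalent.*

*(a) (All stable operators) There is a constant $C$ such that $\mathcal R(\lambda_*)\le C\kappa^2\mathcal R^*$ for every stable $A$ and every $\epsilon>0$.*

*(b) (Convolution operators) For each injective convolution operator, $\inf_\lambda\mathcal R(\lambda)=O(\mathcal R^*)$ as $\epsilon\to0$.*

*(c) (Growth of the weights) There is an $L\ge2$ such that*

$$\gamma(r')\ge r\,\gamma(r)\quad\text{whenever } r\ge L\text{ and }a(r')\ge La(r). \tag{8}$$

Condition (8) separates the three families considered by Valencia and Yuan (2013). Wendland and spline kernels have polynomial $\gamma$ and violate it in both cases, whatever their order. Kernels of multiquadric type have exponential $\gamma$ and satisfy it for Sobolev classes, but not for analytic classes with $d\ge2$. Only the Gaussian kernel among the three satisfies it in both. The borderline growth of $\log\gamma(r)$ is of order $(\log r)^2$ in the Sobolev case and $r\log r$ in the analytic case.

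## 4 Examples

### 4.1 Deconvolution

If $A$ is a convolution, then $A^*Ae_k=b_k^2e_k$ for some $b_k\ge0$. Thus $R_\lambda$ is diagonal with entries $\lambda\gamma_k/(b_k^2+\lambda\gamma_k)$, and $\kappa=1$. Theorems 1 and 3 hold with constants that do not depend on the blur, even if the $b_k$ oscillate or vanish.

For example, minimax rates for boxcar deconvolution depend on Diophantine properties of the width of the boxcar (Johnstone and Raimondo (2004)). The Gaussian kernel attains the minimax risk up to one constant for all widths.

### 4.2 Operators that are not diagonal

Let $P_t$ be the orthogonal projection onto the span of $\{e_k:|k|^2\le t\}$. Let $S$ be a nonnegative self-adjoint operator on $\mathcal L_2$, and let $\Pi_t$ be its spectral projection for $(-\infty,t]$. Let $\psi:[0,\infty)\to(0,\infty)$ be nonincreasing. We call $A$ *aligned*, with profile $\psi$, if for some such $S$ and some $c_0\in(0,1]$ and $D\ge0$,

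$$c_0\|\psi(S)f\|\le\|Af\|\le c_0^{-1}\|\psi(S)f\|, \tag{9}$$

$$\|\Pi_{t+D}P_tf\|\ge c_0\|P_tf\|,\qquad \|P_{t+D}\Pi_tf\|\ge c_0\|\Pi_tf\| \tag{10}$$

for all $f$ and all real $t$. Condition (10) only keeps the low spectral subspaces of $S$ uniformly away from being orthogonal to the low frequencies. Taking $S=-\Delta$ gives every link condition (3).

Another choice is $S=-\Delta+q$, for any bounded measurable $q\ge0$. To verify (10), we use the argument of Davis and Kahan (1970). For $t\ge0$ and $X=(I-\Pi_{t+D})P_t$,

$$SX=X(-\Delta)P_t+(I-\Pi_{t+D})qP_t.$$

Therefore $(t+D)\|X\|\le t\|X\|+\|q\|_\infty$, and $\|X\|\le1/2$ when $D=2\|q\|_\infty+1$. Exchanging $S$ and $-\Delta$ gives the same bound for $(I-P_{t+D})\Pi_t$. Thus (10) holds with $c_0=1/2$.

In particular, the elliptic operator $(I+S)^{-\beta/2}$, the Poisson operator $e^{-\beta\sqrt S}$ and the heat operator $e^{-\beta S}$ are aligned. If $q$ is not smooth, the last two do not satisfy (3) with an exponentially decaying $b$. Such a link would force the positive ground state of $S$ to be smooth, and hence $q$ as well.

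**Theorem 5** *Let $A$ be aligned, and put $b(r)=\psi(r^2)$ and $\ell=\log(1/\epsilon)$.*

*(a) (Stability) $\kappa$ is bounded by a constant depending only on $c_0$, $D$ and $\varrho$.*

*(b) (Rates) In each case of Table 1, with $\alpha,\beta>0$, the estimator with $\lambda=b(r)^2e^{-\varrho r^2}$ attains the listed order of $\mathcal R^*$ as $\epsilon\to0$. With $\eta=\epsilon^2$, both $\mathcal R^*_\eta$ and the maximal risk of $\hat f_{\hat\lambda}$ have the order in the last column.*

*(c) (Exact constant) If $b(r)=(1+r)^{-\beta}$ and $a(r)=e^{\alpha r}$, then $\mathcal R^*$ and the maximal risk of the first estimator in (b) both equal $(1+o(1))\,\epsilon^2v(\ell/\alpha)$. Here $v(r)$ is the trace of the inverse of $G_r=(\langle Ae_j,Ae_k\rangle)_{|j|,|k|\le r}$.*

| $b(r)$ | $a(r)$ | Choice of $r$ | Minimax rate | Adaptive rate |
|---|---|---|---|---|
| $(1+r)^{-\beta}$ | $(1+r)^\alpha$ | $\epsilon^{-2/(2\alpha+2\beta+d)}$ | $\epsilon^{4\alpha/(2\alpha+2\beta+d)}$ | same |
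| $(1+r)^{-\beta}$ | $e^{\alpha r}$ | $\ell/\alpha$ | $\epsilon^2\ell^{2\beta+d}$ | same |
| $e^{-\beta r}$ | $(1+r)^\alpha$ | $\ell/(2\beta)$ | $\ell^{-2\alpha}$ | same |
| $e^{-\beta r}$ | $e^{\alpha r}$ | $\dfrac{2\ell-(d-1)\log\ell}{2\alpha+2\beta}$ | $(\epsilon^2\ell^{d-1})^{\alpha/(\alpha+\beta)}$ | $(\epsilon^2\ell^{\max(d-1,1)})^{\alpha/(\alpha+\beta)}$ |

Table 1: Rates for aligned operators. Adaptation changes the rate only in the last row, and only when $d=1$.

For $d=1$ and diagonal $A^*A$, the fourth column gives the four rates in Theorem 1 of Valencia and Yuan (2013).

## 5 Risk Analysis

Below, $C$ and $c$ are positive constants whose values may change. The general bounds use only two properties of the pair $(\gamma,a)$: for some $H\ge1$,

$$\frac{\gamma(r)}{a(r)}\le H\,\frac{\gamma(r')}{a(r')},\qquad 0\le r\le r', \tag{11}$$

$$\sum_{k:\,a_k>Ha(r)}\frac{a_k^2}{\gamma_k}\le H^2\,\frac{a(r)^2}{\gamma(r)},\qquad r\ge0. \tag{12}$$

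For the Gaussian kernel, both hold with $H$ depending only on $d$, $\varrho$ and $M$. Indeed, $a(r+x)\le M^{x+1}a(r)$ and $\gamma(r+x)\ge e^{\varrho x^2}\gamma(r)$ give (11). Summing over the shells $r+j<|k|\le r+j+1$ gives

$$\frac{\gamma(r)}{a(r)^2}\sum_{|k|>r+1}\frac{a_k^2}{\gamma_k}\le\sum_{j\ge1}(2r+2j+3)^dM^{2j+2}e^{-\varrho(2rj+j^2)}\le Ce^{-\varrho r}. \tag{13}$$

If $H\ge M$, then $a_k>Ha(r)$ implies $|k|>r+1$, so (12) follows for large enough $H$.

The following lemma bounds the risk of (2) from above and the minimax risk from below by the same two quantities. Lower bounds through Gaussian priors go back to Pinsker (1980); see also Juditsky and Nemirovski (2018). Here we take the prior covariance proportional to $T_\lambda$ itself, and use (12) to control the smoothness of a draw from this prior, whatever the operator.

**Lemma 1** *Let $\gamma$ be any kernel satisfying (11) and (12), and let $A$ be bounded. Fix $\lambda>0$ and write $N,V,U,B$ for the corresponding quantities of Section 2.3. Then*

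$$\sup_{f\in\Theta(Q)}\|R_\lambda f\|^2\le(H^2+\kappa^2)B,\qquad \mathcal R(\lambda)\le V+(H^2+\kappa^2)B. \tag{14}$$

*For every $s>0$,*

$$\mathcal R^*\ge\frac{s}{1+s}V-108H^4s^2\frac{V^2}{B}, \tag{15}$$

*and consequently*

$$\mathcal R^*\ge\frac{\min(V,B)}{1728H^4}. \tag{16}$$

*Finally, there is a function $\phi$ with*

$$\|\phi\|=1,\qquad\|A\phi\|^2\le\epsilon^2/U,\qquad\|\phi\|_a^2\le2H^2a(N)^2. \tag{17}$$

*Proof.* Write $T=T_\lambda$. Split $f=u+w$, where $u$ contains the frequencies $|k|\le N$. Since $R_\lambda u=\lambda T\Gamma u$, the definition of $N$ and (11) give

$$\|R_\lambda u\|\le\frac{\|\Gamma u\|}{\gamma(N)}\le\frac{H\|u\|_a}{a(N)},\qquad \|R_\lambda w\|\le\frac{\kappa\|w\|_a}{a(N)}.$$

The Cauchy–Schwarz inequality yields the bias bound. The variance is $\epsilon^2\operatorname{tr}(TA^*AT)\le V$ by (5), which proves (14).

Now let $0\le\Sigma\le T$. By (5), $\langle\Sigma e_k,e_k\rangle\le1/(\lambda\gamma_k)$. Using this when $a_k>Ha(N)$, we obtain from (12)

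$$\sum_ka_k^2\langle\Sigma e_k,e_k\rangle\le H^2a(N)^2\left\{\operatorname{tr}\Sigma+\frac1{\lambda\gamma(N)}\right\}=H^2a(N)^2(\operatorname{tr}\Sigma+\|T\|). \tag{18}$$

Let $\phi$ be a unit eigenvector of $T$ with eigenvalue $\|T\|$. Then (5) gives $\|A\phi\|^2\le1/\|T\|$, and (18) with $\Sigma=\|T\|\,\phi\otimes\phi$ completes the proof of (17).

For the lower bound, give $f$ the centered Gaussian prior with covariance $s\epsilon^2T$. The posterior covariance is

$$s\epsilon^2T^{1/2}\left(I+sT^{1/2}A^*AT^{1/2}\right)^{-1}T^{1/2}.$$

Since $T^{1/2}$ has dense range, (5) implies $T^{1/2}A^*AT^{1/2}\le I$. The Bayes risk, which is the trace of the posterior covariance, is therefore at least $sV/(1+s)$.

Put $X=\|f\|^2+\|f\|_a^2/a(N)^2$. By (18) with $\Sigma=T$, we have $\mathbb EX\le3H^2sV$. As $X$ is a nonnegative quadratic form in centered Gaussian variables,

$$\mathbb EX^2\le3(\mathbb EX)^2\le27H^4s^2V^2.$$

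Given any estimator, project it onto the centered ball of radius $\sqrt B$ in $\mathcal L_2$. If $X\le B$, then $f$ lies both in this ball and in $\Theta(Q)$, and the projection does not increase the loss. If $X>B$, the loss after projection is at most $4X\le4X^2/B$. Hence

$$\frac{sV}{1+s}\le\mathcal R^*+\frac{4\,\mathbb EX^2}{B},$$

which proves (15). For $s=\min(1,B/V)/(432H^4)$, the right side of (15) is at least $sV/4$. This gives (16). ∎

### 5.1 Proof of Theorem 1

#### 5.1.1 Arbitrary operators

Apply (14) and (16) at $\lambda_*$, where $V=B$, and recall that $\kappa\ge1$.

#### 5.1.2 Leading constant one

Choose $\lambda$ such that $(H^2+\kappa^2)B=\delta V/4$. Then $\mathcal R(\lambda)\le(1+\delta/4)V$ by (14).

Replacing $Q$ by $Q'=C\kappa^2\delta^{-4}Q$ multiplies $B$ by $C\kappa^2\delta^{-4}$ and leaves $V$ unchanged. Apply (15) to $\Theta(Q')$ with $s=8/\delta$. The first term is at least $(1-\delta/8)V$. The subtracted term is at most $\delta V/8$ if $C$ is large enough in terms of $H$. Thus $\mathcal R^*(Q')\ge(1-\delta/4)V$. The claim follows because $(1+\delta/4)/(1-\delta/4)\le1+\delta$.

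#### 5.1.3 Sharpness in $\kappa$

Choose an integer $n\ge1$ with $\gamma(n+1)\ge K^2\gamma(n)$ and $a(n+1)\ge K$. Let $e$ and $e'$ be basis functions with $|k|=n$ and $|k|=n+1$, respectively. Put $g=e'-e/K$ and $\sigma^2=K^2\gamma(n)$. Take $A$ such that $A^*A=\sigma^2g\otimes g$ on the span of $e$ and $e'$, and $A^*A=I$ on its orthogonal complement. For $f$ in that span,

$$T_\lambda A^*Af=\frac{\sigma^2\langle g,f\rangle}{\lambda+\sigma^2\langle g,\Gamma^{-1}g\rangle}\,\Gamma^{-1}g.$$

We have $\sigma^2\Gamma^{-1}g=\tau e'-Ke$ with $0<\tau\le1$, and $\sigma^2\langle g,\Gamma^{-1}g\rangle=1+\tau$. The displayed map therefore has norm at most $2K$, and $\kappa\le3K$.

If $\lambda\le1$, then $|\langle R_\lambda e',e\rangle|\ge K/3$. The function $\sqrt Q\,e'/a(n+1)$ then gives

$$\mathcal R(\lambda)\ge\frac{K^2Q}{9a(n+1)^2}.$$

If $\lambda\ge1$, the squared bias at $\sqrt Q\,e_0$ is at least $Q/4$, so the same bound holds. On the other hand, estimating the coefficients with $|k|<n$ without bias, and the others by zero, shows that for small $\epsilon$,

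$$\mathcal R^*\le(2n)^d\epsilon^2+\frac{Q}{a(n)^2}\le\frac{2M^2Q}{a(n+1)^2}.$$

Dividing the two bounds proves (c). ∎

### 5.2 Proof of Theorem 2

Theorem 1 shows that (a) implies (c).

Suppose that (c) holds. We first check that $\mathcal R^*\to0$ for every admissible $a$ and every $Q$. For any vectors $g_k$ in the observation space, the estimator $\sum_{|k|\le r}\langle Y,g_k\rangle e_k$ has maximal risk at most

$$\frac{Q}{a(r)^2}+\sum_{|k|\le r}\left(Q\|A^*g_k-e_k\|^2+\epsilon^2\|g_k\|^2\right).$$

Since $A$ is injective, $A^*$ has dense range. This bound can therefore be made arbitrarily small by choosing $r$, then the $g_k$, and then $\epsilon$. It follows that $\mathcal R(\lambda_*)\to0$ as $\epsilon\to0$.

Every $\lambda$ equals $\lambda_*$ at the noise level $\epsilon^2=B(\lambda)/\operatorname{tr}T_\lambda$, and this level tends to zero with $\lambda$. Hence $R_\lambda f\to0$ for all $f\in\Theta(Q)$.

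Every $f\in\mathcal L_2$ belongs to such a class. To see this, take $0=r_0<r_1<\cdots$ with gaps at least one and $\sum_{|k|>r_j}\theta_k^2\le2^{-j}$ for $j\ge1$. Set $a(r_j)=j+1$ and interpolate linearly. Then $a$ is admissible and $\|f\|_a<\infty$. This proves (b).

Finally, suppose that (b) holds. For each $f$, the map $\lambda\mapsto R_\lambda f$ is continuous, tends to $0$ at zero, and tends to $f$ at infinity. It is therefore bounded, and the uniform boundedness principle gives (a). ∎

### 5.3 Proof of Theorem 3

#### 5.3.1 Upper bound

Write $V_j,U_j,W_j$ for the values at $\lambda_j$. Since $W_j\ge\eta_0$, we have $V_j\ge\eta_0$. Since $U_j\le V_j$,

$$4^j\le\frac{V_j}{\eta_0}\left(1+\log\frac{V_j}{\eta_0}\right)\le\left(\frac{V_j}{\eta_0}\right)^2,$$

so $V_j\ge2^j\eta_0$.

Let $Z_j=\epsilon T_{\lambda_j}A^*\xi$. By (5), its covariance has trace at most $V_j$ and norm at most $U_j$. The Gaussian concentration inequality gives

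$$\mathbb P\left(\|Z_j\|>\sqrt{V_j}+x\right)\le e^{-x^2/(2U_j)},\qquad x\ge0.$$

Because $t_j\ge\sqrt{V_j}+2\{U_j\log(V_j/\eta_0)\}^{1/2}$,

$$\mathbb E(\|Z_j\|-t_j)_+^2\le\left(\frac{\eta_0}{V_j}\right)^2\int_0^\infty2y\,e^{-y^2/(2U_j)}\,dy\le\frac{2\eta_0^2}{V_j}\le2^{1-j}\eta_0.$$

Thus $\zeta=\sup_j(\|Z_j\|-t_j)_+$ satisfies $\mathbb E\zeta^2\le4\eta_0$.

Let $f$ be the true function, and put $p_j=\sup_{l\ge j}\|R_{\lambda_l}f\|$, which is finite by stability. The triangle inequality gives $\Lambda_j\le2p_j+2\zeta$. As $t_j\to\infty$, the index $\hat\jmath$ exists almost surely. For all $i$ and $j$, the definition of $\Lambda_{\min(i,j)}$ implies

$$\|\hat f_{\lambda_i}-\hat f_{\lambda_j}\|\le(\Lambda_i+2t_i)+(\Lambda_j+2t_j).$$

Taking $i=\hat\jmath$ and using its minimizing property, we get

$$\|\hat f_{\hat\lambda}-f\|\le2(\Lambda_j+2t_j)+\|\hat f_{\lambda_j}-f\|\le5(p_j+t_j+\zeta).$$

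Hence, for every $j$,

$$\mathbb E_f\|\hat f_{\hat\lambda}-f\|^2\le75(p_j^2+13W_j).$$

For $f=0$ and $j=0$, the right side is $975\eta_0\le\eta$.

Given $\lambda>0$, take the smallest $j$ with $\lambda_j\le\lambda$. Then $W_j\le4W(\lambda)+\eta_0$. For $f\in\Theta(Q)$, (14) and the monotonicity of $B$ give $p_j^2\le(H^2+\kappa^2)B(\lambda)$. Therefore

$$\sup_{f\in\Theta(Q)}\mathbb E_f\|\hat f_{\hat\lambda}-f\|^2\le C\{W(\lambda)+\kappa^2B(\lambda)+\eta\}. \tag{19}$$

#### 5.3.2 Lower bound

We show that, for every $\lambda>0$,

$$\min(W,B)\le C\mathcal R^*_\eta. \tag{20}$$

The theorem follows by applying (19) and (20) at the solution of $W(\lambda)=B(\lambda)$.

Put $x=\log_+\{U/(4\eta)\}$, and let $h\ge0$ satisfy $h^2=\min\{Ux,B/(2H^2)\}$. Since

$$W\le V+U\log(V/U)+Ux+U\log4000\le11V+Ux,$$

we have $\min(W,B)\le11\min(V,B)+2H^2h^2$. The first term is controlled by (16), because $\mathcal R^*\le\mathcal R^*_\eta$. If $h^2\le U$, then $h^2\le\min(V,B)$, and (20) follows.

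Suppose that $h^2>U$, so that $x>1$. We use the constrained risk argument of Brown and Low (1996). By (17), the function $f=h\phi$ belongs to $\Theta(Q)$ and satisfies $\|Af\|^2/\epsilon^2\le x$. The likelihood ratio $d\mathbb P_f/d\mathbb P_0$ has second moment $\exp(\|Af\|^2/\epsilon^2)$ under $\mathbb P_0$. If $\mathbb E_0\|\tilde f\|^2\le\eta$, the Cauchy–Schwarz inequality gives

$$\mathbb E_f\|\tilde f\|\le(\eta e^x)^{1/2}=\sqrt U/2<h/2.$$

Consequently $\mathbb E_f\|\tilde f-f\|^2\ge h^2/4$. Thus $h^2\le4\mathcal R^*_\eta$, which proves (20). ∎

### 5.4 Proof of Theorem 4

Convolution operators have $\kappa=1$ for every kernel, so (a) implies (b).

#### 5.4.1 Condition (c) implies (a)

By Lemma 1, it suffices to verify (11) and (12). Let $r\ge2L^2$, and define $r_j$ by $a(r_j)=L^ja(r)$ for $j\ge0$. For both choices of $a$, we have $r_{j+1}\le Cr_j$. By (8),

$$\gamma(r_j)\ge r_0r_1\cdots r_{j-1}\,\gamma(r).$$

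For $r_j\le r'\le r_{j+1}$, it follows that $\gamma(r')/a(r')\ge L^{-1}\gamma(r)/a(r)$. This is (11).

For $j\ge d$, the number of lattice points with $|k|\le r_{j+1}$ is at most $(3r_{j+1})^d\le Cr_{j-d}\cdots r_{j-1}$. Therefore

$$\frac{\gamma(r)}{a(r)^2}\sum_{|k|>r_d}\frac{a_k^2}{\gamma_k}\le C\sum_{j\ge d}L^{2j+2}(2L^2)^{d-j}\le C,$$

which gives (12) for a sufficiently large $H\ge L^d$. In particular, $\sum_ka_k^2/\gamma_k<\infty$. Since $a$ and $\gamma$ are positive and continuous, increasing $H$ extends both inequalities to $0\le r\le2L^2$.

#### 5.4.2 Condition (b) implies (c)

Suppose that (c) fails. For integers $m\ge2$ and $r\ge1$, define $r'$ by $a(r')=ma(r)$. Put $r''=r'+m^2r$ in the Sobolev case and $r''=r'+m^2$ in the analytic case. In both cases, $a(r'')\le L_ma(r)$ with $L_m$ independent of $r$.

The set $F=\{k:r'<|k|\le r''\}$ contains at least $m^2r$ points. In the Sobolev case, count them along a coordinate axis. In the analytic case, $d\ge2$, and each of the half-lines $\{(x,i,0,\ldots,0):x\ge0\}$, $1\le i\le r$, meets the annulus in a half-open interval of length at least $m^2$.

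For each $m$, there are arbitrarily large integers $r$ with

$$\gamma(r'')<r\gamma(r). \tag{21}$$

Otherwise, rounding $r$ up to an integer and using (6) would give (8) for a sufficiently large $L$. Choose such integers $r_m$ successively, with $r_m>r''_{m-1}$ for $m\ge3$. Let $F_m$ be the corresponding sets, and let $k_m=(r_m,0,\ldots,0)$.

Define $Ae_k=b_ke_k$, with $b_k>0$, by

$$b_k^2=\mu_m\gamma_k\quad\text{for }k\in F_m\cup\{\pm k_m\},\qquad b_k=(1+|k|)^{-d}\quad\text{elsewhere}.$$

The numbers $\mu_m>0$ are chosen successively, so small that

$$\mu_m\gamma(r_m'')\le(1+r_m'')^{-2d},\qquad\sum_{|k|\le r_m',\ k\ne\pm k_m}b_k^{-2}\le\frac1{\mu_m\gamma(r_m)}.$$

The $b_k$ are positive, even and square summable, so $A$ is an injective convolution operator.

Put $q_m=Q/a(r_m')^2$ and $\epsilon_m^2=\mu_m\gamma(r_m)q_m$. Then $\epsilon_m\to0$. At this noise level, unbiased estimation of the coefficients with $|k|\le r_m'$ gives $\mathcal R^*\le3q_m+q_m=4q_m$.

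If $\lambda\ge\mu_m$, the bias in coordinate $k_m$ gives $\mathcal R(\lambda)\ge Q/\{4a(r_m)^2\}=m^2q_m/4$. If $\lambda\le\mu_m$, the variance on $F_m$ and (21) give

$$\mathcal R(\lambda)\ge\epsilon_m^2\sum_{k\in F_m}\frac{b_k^2}{(b_k^2+\lambda\gamma_k)^2}\ge\frac{\epsilon_m^2m^2r_m}{4\mu_m\gamma(r_m'')}\ge\frac{m^2q_m}{4}.$$

Thus $\inf_\lambda\mathcal R(\lambda)/\mathcal R^*\ge m^2/16$ at $\epsilon_m$, and (b) fails. ∎

### 5.5 Proof of Theorem 5

Extend $\psi$ to negative arguments by the value $\psi(0)$. Write $\mathcal E(h)=\|Ah\|^2+\lambda J(h)$ for the quadratic form of $T_\lambda^{-1}$. The first inequality in (10) gives $c_0\|P_th\|\le\|\Pi_{t+D}h\|+\|(I-P_t)h\|$, and hence

$$\|h\|^2\le C\left\{\|\Pi_{t+D}h\|^2+\|(I-P_t)h\|^2\right\}. \tag{22}$$

By the second inequality, $P_{t+D}$ is bounded below on the range of $\Pi_t$. Thus $\operatorname{rank}\Pi_t\le\operatorname{rank}P_{t+D}$. The adjoint of this restriction has a right inverse of norm at most $1/c_0$, so for every $f$ there is a $u$ with

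$$u=P_{t+D}u,\qquad\Pi_tu=\Pi_tf,\qquad\|u\|\le\|f\|/c_0. \tag{23}$$

#### 5.5.1 Stability

Fix $\lambda>0$. Let $t=\sup\{x:\psi(x)^2\ge\lambda e^{\varrho x}\}$, which is finite, and put $\mu=\lambda e^{\varrho t}$. Then $\psi^2\ge\mu$ on $(-\infty,t)$ and $\psi^2\le\mu$ on $(t,\infty)$. By (9) and (22),

$$\mathcal E(h)\ge c\mu\left\{\|\Pi_{t-1}h\|^2+\|(I-P_{t-1-D})h\|^2\right\}\ge c\mu\|h\|^2. \tag{24}$$

Given $f$, choose $u$ as in (23). Then

$$\|A(f-u)\|^2+\lambda J(u)\le c_0^{-2}\mu\|f-u\|^2+\mu e^{\varrho D}\|u\|^2\le C\mu\|f\|^2.$$

The function $f_\lambda=T_\lambda A^*Af$ minimizes $g\mapsto\|A(f-g)\|^2+\lambda J(g)$, so the bound $C\mu\|f\|^2$ also holds with $f_\lambda$ in place of $u$. Consequently $\mathcal E(f_\lambda-u)\le C\mu\|f\|^2$. By (24), $\|f_\lambda-u\|\le C\|f\|$, and so $\|R_\lambda f\|\le C\|f\|$. All constants here depend only on $c_0$, $D$ and $\varrho$.

#### 5.5.2 Rates

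Both profiles in Table 1 satisfy $\psi(x+1)\ge c\psi(x)$. Put $w_k=\max\{b(|k|)^2,\lambda\gamma_k\}$. We first show that the ordered eigenvalues of $T_\lambda^{-1}$ are comparable to the ordered $w_k$, uniformly in $\lambda$. Fix $x>0$ and let $F=\{k:w_k\le x\}$.

Suppose that the coefficients of $h$ vanish on $F$. If the set $\{k:\lambda\gamma_k\le x<b(|k|)^2\}$ is empty, then $\mathcal E(h)\ge x\|h\|^2$. Otherwise this set equals $\{k:|k|^2\le t\}$, where $t$ is its largest value of $|k|^2$. In that case $\psi(t+D)^2\ge cx$, and $\lambda\gamma_k>x$ at every frequency of $h$ with $|k|^2>t$. By (9) and (22), $\mathcal E(h)\ge cx\|h\|^2$. The min-max principle shows that at most $|F|$ eigenvalues are smaller than $cx$.

Conversely, suppose that $F$ is nonempty, and let $t_1$ and $t_2$ be the smallest and largest values of $|k|^2$ on $F$. The subspace

$$\{h:h=P_{t_2}h,\ \Pi_{t_1-1-D}h=0\}$$

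has dimension at least $\operatorname{rank}P_{t_2}-\operatorname{rank}P_{t_1-1}\ge|F|$. On this subspace,

$$\mathcal E(h)\le\{c_0^{-2}\psi(t_1-1-D)^2+x\}\|h\|^2\le Cx\|h\|^2.$$

At least $|F|$ eigenvalues are therefore at most $Cx$. This proves the comparison.

Now take $\lambda=\lambda(r)=b(r)^2e^{-\varrho r^2}$ with $r$ large. Then $w_k=b(|k|)^2$ for $|k|\le r$, and $w_k=\lambda\gamma_k\ge b(r)^2$ otherwise. Thus $\|T_\lambda\|\asymp b(r)^{-2}$. It follows that $\gamma(N_\lambda)\asymp\gamma(r)$, so $N_\lambda=r+O(1)$, and for fixed $Q$,

$$U\asymp\epsilon^2b(r)^{-2},\qquad B\asymp a(r)^{-2}.$$

There are $O(r^{d-1})$ lattice points with $r<|k|\le r+1$. Together with (13), this gives $\sum_{|k|>r}w_k^{-1}\le Cr^{d-1}b(r)^{-2}$. Adding the sum over $|k|\le r$, we obtain

$$V\asymp\begin{cases}\epsilon^2r^{2\beta+d},&b(r)=(1+r)^{-\beta},\\ \epsilon^2r^{d-1}e^{2\beta r},&b(r)=e^{-\beta r}.\end{cases} \tag{25}$$

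Substituting the values of $r$ from Table 1 into (14) gives the upper bounds. In the first and fourth rows, $V\asymp B$, so (16) gives matching lower bounds. For the lower bounds in the second and third rows, apply (16) with $r=\ell/(2\alpha)$ and $r=2\ell/\beta$, respectively.

When $\eta=\epsilon^2$, the quantity $\log(V/\eta_0)$ has order $\log r$ in the first case of (25) and order $r$ in the second. Hence $W\asymp V$ in the first case, and

$$W\asymp\epsilon^2r^{\max(d-1,1)}e^{2\beta r}$$

in the second. The last column follows from (19) and (20) with the same choices of $r$, except that $d-1$ is replaced by $\max(d-1,1)$ in the fourth row.

#### 5.5.3 Exact constant

By (9) and (10), $G_r\ge cb(r)^2I$. Let $\lambda=\lambda(r)$ and $r\to\infty$. Since $\lambda\gamma(r-1)=o(b(r)^2)$, we have $\mathcal E(u)\le(1+o(1))\|Au\|^2$ uniformly over functions with frequencies $|k|\le r-1$. The min-max principle gives

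$$\operatorname{tr}T_\lambda\ge(1-o(1))\,v(r-1).$$

For the reverse bound, write $h=u+w$, where $u$ contains the frequencies $|k|\le r+1$. For fixed $0<\delta<1$,

$$\|Ah\|^2\ge(1-\delta)\|Au\|^2-\delta^{-1}\|A\|^2\|w\|^2.$$

Because $\lambda\gamma(r+1)\to\infty$, it follows that $\mathcal E(h)\ge(1-\delta)\|Au\|^2+\lambda J(w)/2$ for large $r$. Taking inverses and using (13),

$$\operatorname{tr}T_\lambda\le\frac{v(r+1)}{1-\delta}+\sum_{|k|>r+1}\frac2{\lambda\gamma_k}=\frac{v(r+1)}{1-\delta}+o(1).$$

These two bounds and (25) show that $v(r)\asymp r^{2\beta+d}$. For $r\le r'$, Cauchy's interlacing theorem gives

$$0\le v(r')-v(r)\le Cb(r')^{-2}\,\#\{k:r<|k|\le r'\}.$$

Thus $v(r')/v(r)\to1$ whenever $r\to\infty$ and $r'/r\to1$. Since $\delta$ is arbitrary, for every choice $r=(1+o(1))\ell/\alpha$,

$$V(\lambda(r))=(1+o(1))\,\epsilon^2v(\ell/\alpha).$$

For $r=\ell/\alpha$, we have $B=O(\epsilon^2)=o(V)$, and (14) gives the upper bound in (c). For $r=(\ell-\sqrt\ell)/\alpha$, we have $B/V\to\infty$. Inequality (15) with $s=(B/V)^{1/3}$ then gives $\mathcal R^*\ge(1-o(1))V$, which is the matching lower bound. ∎
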